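# The nonconvex subproblem of stabilized SQP: a complexity threshold

Claude

*Autonomous unpublished manuscript*

The local theory of stabilized sequential quadratic programming (SQP) assumes that a suitable solution of a nonconvex quadratic program (QP) can be found at every iteration. This paper concerns the cost of finding one. Call a minimizer of a quadratic function on a polytope *$t$-persistent* if it remains a minimizer when the slack of every inactive constraint is multiplied by $t$. (i) For each fixed $t>2$, a barrier method solves every QP with a $t$-persistent minimizer to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. (ii) For each fixed $t<2$, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$. In particular, suppose that the objective has quadratic growth constant $\gamma$ on the polytope and no Hessian eigenvalue below $-\rho$. Then the problem is polynomially solvable for every fixed ratio $\gamma/\rho>1$, and NP-hard under randomized reductions for every fixed ratio below 1. (iii) Near a primal–dual solution that satisfies the second-order sufficient conditions, and with Lipschitz continuous second derivatives, the stabilized subproblem restricted to a small box lies on the tractable side up to a fourth-order error. This gives a locally quadratically convergent method with polynomial work per iteration that needs no constraint qualification, strict complementarity or active-set estimate. By contrast, computing an exact stationary point of the subproblem is CLS-hard arbitrarily close to such a solution.

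*Keywords:* nonlinear programming; stabilized SQP; nonconvex quadratic programming; quadratic growth; barrier methods; computational complexity.

## 1. Introduction

This paper concerns the subproblems that arise when stabilized SQP is applied to the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge 0, \tag{NP}$$

where $f$ and $c$ have locally Lipschitz continuous second derivatives. Let $J(x)$ be the Jacobian of $c$, let $z(x,y)=\nabla f(x)-J(x)^Ty$, and let $H(x,y)$ be the Hessian of the Lagrangian with respect to $x$. Given an iterate $(x_k,y_k)$ and a parameter $\mu>0$, elimination of the dual variables from the subproblem of Gill, Kungurtsev & Robinson (2017a) gives

$$\underset{x\ge0}{\text{minimize}}\ \ Q_k(x)=z_k^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k)+\frac1{2\mu}\|c_k+J_k(x-x_k)\|^2. \tag{1.1}$$

The multiplier estimate associated with $x$ is $y(x)=y_k-(c_k+J_k(x-x_k))/\mu$.

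Stabilized SQP converges rapidly even when the active-constraint gradients are dependent (Wright, 1998; Hager, 1999; Fernández & Solodov, 2010; Izmailov & Solodov, 2012). Gill *et al.* (2017a) identify a computational gap in this theory. The subproblem can be nonconvex arbitrarily close to a solution, and the theory requires a stationary point near the current iterate. In recent experiments, Wu *et al.* (2026) obtain this point by enumerating active sets. The usual way around the difficulty is to estimate the optimal active set and solve an equality-constrained problem instead (Wright, 2005; Gill *et al.*, 2017b). The resulting guarantees begin only when the iterates are close enough to distinguish the smallest positive component of the solution from zero.

Known complexity results do not show whether this detour is necessary. For a general QP, finding a local minimizer is NP-hard (Ahmadi & Zhang, 2022), finding a stationary point is CLS-complete (Fearnley *et al.*, 2025), and finding a second-order point is PLS-hard (Kontogiannis *et al.*, 2026). Approximating the optimal value is also hard (Bellare & Rogaway, 1995; Brieden, 2002). However, SQP subproblems inherit growth properties from the solution of (NP), and these results do not say how much growth is needed to make a QP easy.

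The paper makes three main contributions.

1. A threshold is established for nonconvex QP (Theorem 1.3). Problems whose minimizer survives dilation of the feasible polytope by a fixed factor $t>2$ are solved by a barrier method whose iteration bound has the same order as that of the classical long-step method for convex QP.
2. For every fixed $t<2$ the problem is NP-hard under randomized reductions. The hard instances have a unique minimizer, with a quadratic growth constant arbitrarily close to the magnitude of the negative curvature. Unless $\mathrm{NP}=\mathrm{RP}$, growth of this strength does not support a uniform local contraction theorem for any polynomial-time feasible method (Corollary 4.4).
3. Under the second-order sufficient conditions, a stabilized SQP method that uses the barrier method is locally quadratically convergent (Theorem 3.5). Its radius of convergence is at least the reciprocal of a polynomial in $n$ and the smoothness, error-bound and second-order constants. The subproblems are solved inexactly, and their exact solution is shown to be CLS-hard (Proposition 3.6).

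Several ingredients are known. Inequality (2.3) is a form of quasar-convexity (see Hinder *et al.*, 2020). Cutting-plane methods are polynomial under related conditions (Lee & Valiant, 2016; Anagnostides *et al.*, 2025), and they offer another route from Lemma 1.2 to Theorem 1.3(1). Liao *et al.* (2024) derive error bounds and linear rates when growth dominates negative curvature. Ye (1998) analyses an interior method for general nonconvex QP, with a bound polynomial in $1/\epsilon$. The study of instances with robust solutions follows Bilu & Linial (2012). The hardness proof uses the low-degree extension of Babai *et al.* (1991) and products in the manner of Sherali & Adams (1990), but not the PCP theorem.

Section 2 describes the barrier method, and Section 3 applies it to stabilized SQP. Section 4 proves the hardness result. Section 5 gives some conclusions.

### 1.1 *Notation*

The two-norm is denoted by $\|\cdot\|$, the vector of ones by $e$, and the componentwise minimum by $\min(\cdot,\cdot)$. A subscript $k$ on a problem function indicates evaluation at $(x_k,y_k)$.

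### 1.2 *Background*

A pair $(x^*,y^*)$ is a Karush–Kuhn–Tucker (KKT) pair for (NP) if it is a zero of

$$r(x,y)=\big\|\big(c(x),\ \min(x,z(x,y))\big)\big\|.$$

It satisfies the *second-order sufficient conditions* if, in addition, $v^TH(x^*,y^*)v>0$ for every $v\ne0$ such that $J(x^*)v=0$, $z(x^*,y^*)^Tv=0$, and $v_i\ge0$ whenever $x_i^*=0$.

The general quadratic program is written as

$$\text{minimize}\ \ q(x)=a^Tx+\tfrac12x^TBx\quad\text{subject to}\quad x\in P=\{x:Ax\le b\}, \tag{QP}$$

where $B$ is symmetric, $A$ has $\ell$ rows, and $P$ is nonempty and bounded. Its optimal value is $q^*$.

**Definition 1.1** (Persistent minimizer). Let $t\ge1$. A point $x^*\in P$ is a *$t$-persistent minimizer* if $q(x^*+t(x-x^*))\ge q(x^*)$ for all $x\in P$.

Equivalently, $x^*$ minimizes $q$ on $\{x:Ax\le Ax^*+t(b-Ax^*)\}$. The property is affinely invariant, becomes stronger as $t$ increases, and reduces to global optimality at $t=1$. Every minimizer of a convex QP is $t$-persistent for all $t$.

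**Lemma 1.2.** Let $x^*\in P$.

(1) If $t>1$, $\theta=(t-2)/(t-1)$ and $d=x-x^*$, then

$$\nabla q(x)^Td=\theta\big(q(x)-q(x^*)\big)+\frac{q(x^*+td)-q(x^*)}{t(t-1)}. \tag{1.2}$$

(2) Suppose that $\gamma,\rho>0$, that $B\succeq-\rho I$, and that

$$q(x)-q(x^*)\ge\tfrac12\gamma\|x-x^*\|^2\quad\text{for all }x\in P. \tag{1.3}$$

Then $x^*$ is $t$-persistent with $t=1+\gamma/\rho$.

*Proof.* Write $q(x^*+sd)-q(x^*)=\alpha s+\beta s^2$. Both sides of (1.2) equal $\alpha+2\beta$. In part (2), $\alpha+\beta\ge\frac12\gamma\|d\|^2\ge-(\gamma/\rho)\beta$, which gives $\alpha+t\beta\ge0$. □

**Theorem 1.3.** Consider instances of (QP) with rational data.

(1) Fix $t>2$. There is a deterministic algorithm that, given an instance with a $t$-persistent minimizer and a rational $\epsilon\in(0,1)$, finds $x\in P$ with $q(x)\le q^*+\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

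(2) Fix $\kappa\in(0,1)$. Consider the instances for which $B=-\rho I$, $-\frac12\le q\le0$ on $P$, and (1.3) holds with $\gamma=\kappa\rho$. These have a $(1+\kappa)$-persistent minimizer. Unless $\mathrm{NP}=\mathrm{RP}$, no deterministic or randomized polynomial-time algorithm finds $x\in P$ with $q(x)\le q^*+\frac14$ on all of them.

In both parts the stated properties are promises, which an algorithm is not required to verify.

## 2. A barrier method for nonconvex QP

### 2.1 *Definition of the algorithm*

Assume that a point with positive slacks $s(x)=b-Ax$ is known. With $S=\operatorname{diag}(s(x))$, define

$$\Phi(x)=-\sum_{i=1}^{\ell}\log s_i(x),\qquad \phi_\tau=q/\tau+\Phi,\qquad G(x)=A^TS^{-2}A,\qquad \|p\|_x=\|S^{-1}Ap\|.$$

As $P$ is bounded, $\|\cdot\|_x$ is a norm and $\Phi$ is bounded below. Stationarity is measured by

$$\operatorname{gap}(x)=\max_{x'\in P}\nabla q(x)^T(x-x').$$

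**Algorithm 1** Barrier method for (QP)

```
procedure BARRIER(x, τ₀)
  for j = 0, 1, 2, ... do                              [phase j]
    τ = τ_j = 2^(−j) τ₀;
    repeat
      Attempt a Cholesky factorization of M = B/τ + 2G(x);
      if M is not positive definite then               [curvature step]
        Choose p with pᵀMp ≤ 0, ∇φ_τ(x)ᵀp ≤ 0 and ‖p‖_x = 1/4;
      else
        p = −M⁻¹∇φ_τ(x);
        if ‖p‖_x > 1/4 then p = p/(4‖p‖_x);            [damped step]
        else mark the step as full;
      end if
      x = x + p;
    until a full step has been taken;
  end for
end procedure
```

If the factorization fails, its first nonpositive pivot gives a vector $p\ne0$ with $p^TMp\le0$ by one triangular solve. This vector need only be scaled, and no eigenvalue estimate is required.

### 2.2 *Properties of the algorithm*

**Lemma 2.1.** For every instance of (QP), the iterates of Algorithm 1 have positive slacks. A curvature step or damped step reduces $\phi_\tau$ by at least $1/48$. A full step does not increase $\phi_\tau$, and it ends at a point with $\operatorname{gap}\le\frac98\ell\tau$.

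*Proof.* Let $u=S^{-1}Ap$, so that $\|u\|\le\frac14$ and $s_i(x+p)=s_i(x)(1-u_i)>0$. As $-\log(1-u_i)\le u_i+\frac23u_i^2$,

$$\phi_\tau(x+p)-\phi_\tau(x)\le\Big(\nabla\phi_\tau(x)^Tp+\tfrac12p^TMp\Big)-\tfrac13\|p\|_x^2. \tag{2.1}$$

The term in parentheses is nonpositive for each type of step. This proves the statements about $\phi_\tau$.

For a full step, the equation $Mp=-\nabla\phi_\tau(x)$ is equivalent to $\nabla q(x+p)=-A^T\lambda$, where $\lambda=\tau S^{-1}(e+2u)\ge0$. Hence

$$\operatorname{gap}(x+p)\le\lambda^Ts(x+p)=\tau\sum_i(1+2u_i)(1-u_i)\le\tfrac98\ell\tau. \qquad\square$$

The next result allows an error $\omega$ in the persistence condition, which is needed in Section 3.

**Theorem 2.2.** Let $t>2$ and $\theta=(t-2)/(t-1)$. Suppose that some global minimizer $\tilde x$ of (QP) and some $\omega\ge0$ satisfy

$$q(\tilde x+t(x-\tilde x))\ge q^*-\omega\quad\text{for all }x\in P. \tag{2.2}$$

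Let Algorithm 1 start at $x_0$ with $\ell\tau_0\ge q(x_0)-q^*$. If $\ell\tau_j\ge\omega$, then phase $j$ ends after a total of at most

$$48\big(\Phi(x_0)-\min\Phi\big)+157(j+1)\ell/\theta$$

iterations, at a point with $q(x)-q^*\le(\frac98\ell\tau_j+\omega)/\theta$.

*Proof.* By (1.2) and (2.2),

$$\theta\big(q(x)-q^*\big)\le\nabla q(x)^T(x-\tilde x)+\omega\le\operatorname{gap}(x)+\omega\quad\text{for all }x\in P. \tag{2.3}$$

Every phase is finite by Lemma 2.1, and the bound on $q(x)-q^*$ follows from (2.3).

Let phase $i\le j$ start at $x'$, end at $x''$ and contain $N_i$ steps before its full step. For $i\ge1$, Lemma 2.1 and (2.3) give $q(x')-q^*\le\frac{13}4\ell\tau_i/\theta$. The same bound holds for $i=0$ by the choice of $\tau_0$. Therefore

$$\frac{N_i}{48}\le\phi_{\tau_i}(x')-\phi_{\tau_i}(x'')\le\frac{13\ell}{4\theta}+\Phi(x')-\Phi(x'').$$

The barrier terms telescope when these inequalities are summed over $i$. Adding the $j+1$ full steps gives the result. □

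*Proof of Theorem 1.3(1).* Linear programming provides the affine hull of $P$ and a relative interior point of polynomial encoding length (Grötschel *et al.*, 1988). Parametrize the hull and discard the inequalities that are constant on it. Then $\Phi(x_0)-\min\Phi$ and a suitable $\log\tau_0$ are polynomially bounded. Theorem 2.2 with $\omega=0$ gives a polynomial number of iterations.

Two changes control the size of the numbers. First, curvature steps and damped steps are scaled by a rational factor to a length in $[\frac15,\frac14]$. By (2.1), they still reduce $\phi_\tau$ by at least $1/75$. Second, each new iterate is rounded to a binary grid.

Suppose inductively that each rounding so far has changed $\phi_\tau$ by less than $1/150$ and the gap by less than $\ell\tau$. The telescoping argument then bounds both the iteration count and $\Phi(x)$ by a polynomial. The slacks are bounded above on $P$, so each is at least $2^{-\mathrm{poly}}$. A grid with polynomially many bits therefore maintains the induction. The linear algebra is done exactly, by symmetric elimination in rational arithmetic. □

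## 3. Local convergence of stabilized SQP

Fix a KKT pair $(x^*,y^*)$. Let $\mathcal Y^*$ be the set of multipliers at $x^*$, and let $\delta(x,y)$ be the distance from $(x,y)$ to $\{x^*\}\times\mathcal Y^*$. Fix $t>2$ and put $\theta=(t-2)/(t-1)$.

**Assumption 3.1.** There is a $\Lambda\ge1$ such that the following conditions hold on the ball $\mathcal B$ of radius $1/\Lambda$ about $(x^*,y^*)$.

(a) The functions $z$, $J$ and $H$ are bounded by $\Lambda$ and have Lipschitz constant $\Lambda$.

(b) $\delta(x,y)\le\Lambda r(x,y)$.

(c) If $\bar y\in\mathcal Y^*$, $(x^*,\bar y)\in\mathcal B$, $x^*+d\ge0$ and $\|d\|\le1/\Lambda$, then

$$\frac2t\,z(x^*,\bar y)^Td+d^TH(x^*,\bar y)d+\Lambda\|J(x^*)d\|^2\ge\|d\|^2/\Lambda.$$

**Lemma 3.2.** If $(x^*,y^*)$ satisfies the second-order sufficient conditions, then for every $t>2$ Assumption 3.1 holds for all sufficiently large $\Lambda$.

*Proof.* Part (a) follows from smoothness. Part (b) is the known result that the second-order sufficient conditions imply $\delta=O(r)$ near $(x^*,y^*)$, without a constraint qualification (Hager & Gowda, 1999; Izmailov & Solodov, 2012).

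Suppose that (c) fails along a sequence $\Lambda_j\to\infty$, at $\bar y_j\to y^*$ and $0\ne d_j\to0$. Pass to a subsequence on which $d_j/\|d_j\|\to v$. The first and third terms in (c) are nonnegative, so they remain bounded after division by $\|d_j\|^2$. Thus $z(x^*,y^*)^Tv=0$ and $J(x^*)v=0$. Also, $v_i\ge0$ when $x_i^*=0$, and $v^TH(x^*,y^*)v\le0$. This contradicts the second-order sufficient conditions. □

**Algorithm 2** Stabilized SQP with a barrier subproblem solver

```
procedure SSQP(x₀, y₀)                                 [x₀ ≥ 0]
  for k = 0, 1, 2, ... while r_k > 0 do
    μ = r_k;   j_k = ⌈5 log₂(1/r_k)⌉;
    P_k = {x ≥ 0 : ‖x − x_k‖_∞ ≤ √r_k};                [a box with ℓ = 2n]
    Apply Algorithm 1 to Q_k on P_k, from the centre of P_k, with τ₀ = 1/r_k,
      until phase j_k ends or 314 n(j_k + 1)/θ iterations have been used;
    x_{k+1} = end point of the last completed phase;
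    y_{k+1} = y(x_{k+1});
  end for
end procedure
```

In the next three proofs, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $n$, $\Lambda$, $t$ and $1/\theta$. A quantity is *small* if it is below the reciprocal of a suitable such polynomial.

The two lemmas assume that $x_k\ge0$, that $(x_k,y_k)$ is within $1/(2\Lambda)$ of $(x^*,y^*)$, and that $\delta=\delta(x_k,y_k)$ is positive and small. Then $\delta/\Lambda\le\mu=O(\delta)$ and $1/\mu\ge4\Lambda$. The box $P_k$ contains $x^*$ and lies within distance $1/\Lambda$ of it.

Let $B_k=H_k+2\Lambda J_k^TJ_k$. Suppose that $\bar y\in\mathcal Y^*$ and $\|\bar y-y_k\|=O(\delta)$, and write $\bar z=z(x^*,\bar y)$. As $\|J(x^*)d\|^2\le2\|J_kd\|^2+O(\delta^2)\|d\|^2$, Assumption 3.1 gives

$$\frac2t\,\bar z^Td+d^TB_kd\ge\frac{\|d\|^2}{2\Lambda}\quad\text{and}\quad\bar z^Td\ge0\qquad\text{whenever }x^*+d\in P_k. \tag{3.1}$$

**Lemma 3.3.** Suppose that $x\in P_k$ has gap at most $\epsilon=O(\delta^4)$ for $Q_k$ on $P_k$, and let $y=y(x)$. Then

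$$\|(x,y)-(x_k,y_k)\|=O(\delta),\qquad \|\min(x,\nabla Q_k(x))\|_\infty\le\sqrt\epsilon,\qquad \delta(x,y)=O(\delta^2).$$

*Proof.* The gradient of the model is

$$\nabla Q_k(x)=z_k+H_k(x-x_k)-J_k^T(y-y_k), \tag{3.2}$$

which is the linearization of $z$ at $(x_k,y_k)$. Let $\bar y$ be the point of $\mathcal Y^*$ nearest to $y_k$, and let $d=x-x^*$. Taylor's theorem gives

$$\nabla Q_k(x)=\bar z+H_kd-J_k^T(y-\bar y)+O(\delta^2),\qquad \mu(y-\bar y)=-J_kd+O(\delta^2).$$

These equations and (3.1) imply

$$\epsilon\ge\nabla Q_k(x)^Td\ge\frac{\|d\|^2}{2\Lambda}+\frac{\|J_kd\|^2}{2\mu}-O(\delta^2)\Big(\|d\|+\frac{\|J_kd\|}{\mu}\Big).$$

Completing the squares gives $\|d\|^2+\|J_kd\|^2/\mu=O(\delta^3)$. Hence $\|J_kd\|=O(\delta^2)$ and $\|y-\bar y\|=O(\delta)$, which proves the first bound.

Put $\Delta=\frac12\sqrt{r_k}$. As $\delta$ is small, $\Delta>\sqrt\epsilon$ and $\|x-x_k\|\le\Delta$. Thus $x_i$ can be increased by $\Delta$, or decreased by $\min(x_i,\Delta)$, without leaving $P_k$. If $[\nabla Q_k(x)]_i<-\sqrt\epsilon$, the first move shows that the gap exceeds $\epsilon$. If both $x_i$ and $[\nabla Q_k(x)]_i$ exceed $\sqrt\epsilon$, the second move does so. This proves the second bound.

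Finally, (3.2) and the first bound give $z(x,y)=\nabla Q_k(x)+O(\delta^2)$ and $c(x)=\mu(y_k-y)+O(\delta^2)=O(\delta^2)$. Therefore $r(x,y)=O(\delta^2)$, and Assumption 3.1(b) completes the proof. □

**Lemma 3.4.** Every global minimizer $\tilde x$ of $Q_k$ on $P_k$ satisfies (2.2) with $\omega=O(\delta^4)$.

*Proof.* Apply Lemma 3.3 with $\epsilon=0$, and let $\tilde z=\nabla Q_k(\tilde x)$. Then $\tilde z\ge0$, $\tilde z^T\tilde x=0$ and $\|\tilde x-x^*\|=O(\delta^2)$. If $\bar y$ is the point of $\mathcal Y^*$ nearest to $y(\tilde x)$, then $\|\bar y-y_k\|=O(\delta)$ and $\|\tilde z-\bar z\|=O(\delta^2)$.

For $x\in P_k$, put $d=x-x^*$ and $\tilde d=x-\tilde x$. Then

$$\tilde z^T\tilde d=\tilde z^Tx\ge\tilde z^Td\ge\bar z^Td-O(\delta^2)\|d\|.$$

As $\nabla^2Q_k\succeq B_k$ and $\|B_k\|=O(1)$,

$$\tilde d^T\nabla^2Q_k\,\tilde d\ge d^TB_kd-O(\delta^2)\|d\|-O(\delta^4).$$

Combining these inequalities with (3.1) gives

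$$\frac2{t^2}\big(Q_k(\tilde x+t\tilde d)-Q_k(\tilde x)\big)\ge\frac{\|d\|^2}{2\Lambda}-O(\delta^2)\|d\|-O(\delta^4)\ge-O(\delta^4).\qquad\square$$

**Theorem 3.5.** Let Assumption 3.1 hold. There is a $\Gamma$, bounded by a fixed polynomial in $n$, $\Lambda$, $t$ and $1/\theta$, for which the following results hold in exact arithmetic whenever $x_0\ge0$ and $\|(x_0,y_0)-(x^*,y^*)\|\le1/\Gamma$.

(1) Algorithm 2 is well defined and $\delta_{k+1}\le\Gamma\delta_k^2$. The iterates terminate at, or converge Q-quadratically to, a point of $\{x^*\}\times\mathcal Y^*$.

(2) For $\epsilon\le\frac14$, an iterate with $r_k\le\epsilon$ is reached after at most $C\log\log(1/\epsilon)$ evaluations of the problem derivatives and $C(n/\theta)\log(1/\epsilon)$ attempted Cholesky factorizations of order $n$. Here $C$ is an absolute constant.

*Proof.* Consider an iterate that satisfies the hypotheses of the two lemmas. The variation of $Q_k$ on $P_k$ is $O(1)$, and so it is at most $\tau_0=1/r_k$. The centre of the box minimizes $\Phi$.

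Let $\omega$ be as in Lemma 3.4, and let $j$ be the largest index not exceeding $j_k$ with $2n\tau_j\ge\omega$. Such an index exists because $\delta_k$ is small. By Theorem 2.2, phase $j$ ends within the iteration limit. Moreover, $\tau_j\le\max(r_k^4,\omega/n)$. Lemma 2.1 now shows that $x_{k+1}$ has gap $O(\delta_k^4)$.

By Lemma 3.3, the primal–dual step is $O(\delta_k)$ and $\delta_{k+1}=O(\delta_k^2)\le\frac12\delta_k$. The steps therefore have total length $O(\delta_0)$, and the hypotheses of the lemmas hold for all $k$ by induction. The distance from $(x_k,y_k)$ to the limit lies between $\delta_k$ and $O(\delta_k)$. This proves part (1).

For part (2), enlarge $\Gamma$ so that $r_0\le\frac12$ and $r_{k+1}\le r_k^{3/2}$. The numbers $\log(1/r_k)$ then increase geometrically, and their sum over the iterates with $r_k>\epsilon$ is at most $3\log(1/\epsilon)$. □

**Discussion.** Assumption 3.1 places no lower bound on the positive components of $x^*$ or $z(x^*,y^*)$. The rate in Theorem 3.5 therefore applies even while the iteration error is much larger than these components. By Lemma 3.2, the choice $t=3$, $\theta=\frac12$ serves for every pair that satisfies the second-order sufficient conditions.

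The next result explains why Algorithm 2 does not solve its subproblem exactly. Fearnley *et al.* (2025) prove that the following problem is CLS-complete. Given a rational symmetric $N\times N$ matrix $C$, a rational vector $a$ and $\epsilon>0$ in binary, find $w\in[0,1]^N$ such that

$$[Cw+a]_i\le\epsilon\ \text{ if }w_i>0,\qquad [Cw+a]_i\ge-\epsilon\ \text{ if }w_i<1. \tag{3.3}$$

**Proposition 3.6.** Computing a stationary point of (1.1) is CLS-hard. This holds even if $f$ is cubic, $c$ is linear, $\mu$ is arbitrarily small, and $(x_k,y_k)$ is arbitrarily close to a pair that satisfies the second-order sufficient conditions.

*Proof.* Scale the data so that $\|C\|_\infty+\|a\|_\infty\le1$. For $x=(u,v,s)\in\mathbb R^{2N+1}$, define

$$f(x)=\tfrac12u^TCu+s\,a^Tu+3Ns^2+\tfrac13s^3,\qquad c(x)=u+v-se.$$

If $x\ge0$, then $\|u\|^2\le2Ns^2+2\|c(x)\|^2$. Hence the quadratic part of $f$ is at least $\frac12Ns^2-2\|c(x)\|^2$. It follows that $(x^*,y^*)=(0,0)$ satisfies the second-order sufficient conditions.

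Take $x_k=(0,\sigma e,\sigma)$ and $y_k=0$, with any $\sigma>0$ and any $0<\mu\le\min(\epsilon/2,1/5)$. Up to a constant,

$$Q_k(x)=\tfrac12u^TCu+s\,a^Tu+(3N+\sigma)s^2-\sigma^2s+\|c(x)\|^2/(2\mu).$$

This function is coercive on $x\ge0$, so stationary points exist. At any one of them, stationarity in $v$ and $u$ gives

$$c(x)=\max(u-se,0),\qquad \min\big(u,\ Cu+sa+c(x)/\mu\big)=0.$$

Let $\eta=\|c(x)\|_\infty$. If $\eta>0$, a component that attains it gives $\eta/\mu\le s+\eta$. Thus $\eta\le2\mu s$ in all cases. If $s=0$, then $x=0$ and $\partial Q_k/\partial s=-\sigma^2<0$, which is impossible. Therefore $s>0$, and $w=\min(u/s,e)$ satisfies $\|w-u/s\|_\infty\le2\mu\le\epsilon$. The stationarity conditions now imply (3.3). □

## 4. Hardness below the threshold

The proof of Theorem 1.3(2) has two stages. A Boolean formula is first encoded as a concave QP with a small fixed growth constant. A product construction then raises the ratio of growth to curvature towards 1.

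### 4.1 *A polytope associated with a formula*

Consider a 3-CNF formula with at most $N$ variables and at most $N$ clauses, where $N\ge16$. Put

$$h=\big\lceil\sqrt{\log_2N}\big\rceil,\qquad \nu=\lceil\log N/\log h\rceil,$$

and choose a prime field $\mathbb F$ with $4\nu h\le|\mathbb F|\le8\nu h$. As $\log|\mathbb F|=O(\log\log N)$ and $\nu=O(\log N/\log\log N)$, both $|\mathbb F|^\nu$ and $|\mathbb F|^h$ are polynomial in $N$.

Fix $I\subset\mathbb F$ with $h$ elements, and identify the variables with distinct points of $I^\nu$. A truth assignment defines a function on $I^\nu$ that is zero at the unused points. Interpolation in one coordinate at a time shows that it has exactly one extension to $\mathbb F^\nu$ that has degree less than $h$ on every axis-parallel line.

Define a set $V$ of *nodes*, each with a set of *labels*, as follows.

- Each point of $\mathbb F^\nu$ is a node. Its label set is $\{0,1\}$ if it represents a variable, $\{0\}$ if it is an unused point of $I^\nu$, and $\mathbb F$ otherwise.
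- Each axis-parallel line is a node. Its labels are the polynomials of degree less than $h$ on that line.
- Each clause is a node. Its labels are the satisfying assignments to its variables.

There are at most $|\mathbb F|^\nu$ lines and at most $|\mathbb F|^\nu$ clauses, so at least one third of the nodes are points.

Let $\mathcal C$ be the cone of nonnegative vectors $x=(x_{v,\sigma})$, indexed by nodes $v$ and their labels $\sigma$, that satisfy two sets of linear equations.

- The sum $\sum_\sigma x_{v,\sigma}$ is the same for every node. Its average over $V$ is denoted by $m(x)$.
- Let $v$ be a line or clause that contains the point $u$, and let $\alpha\in\mathbb F$. The labels of $v$ that take the value $\alpha$ at $u$ have total weight $x_{u,\alpha}$. This weight is zero if $\alpha$ is not a label of $u$.

If $m(x)=1$, then $x$ gives a probability distribution on the labels of each node, and these distributions have consistent marginals. Define the normalized norm by $|x|^2=|V|^{-1}\|x\|^2$.

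If the formula has exactly one satisfying assignment, its extension determines a *correct* label at every node. All other labels are *wrong*. In this case, let $x^*\in\mathcal C$ be the indicator vector of the correct labels. Let $w_v(x)$ be the total weight of the wrong labels at $v$, and let $w(x)$ be the average of $w_v(x)$ over $V$.

**Lemma 4.1.** Let $x\in\mathcal C$ and $m(x)=1$.

(1) If the formula is unsatisfiable, then $|x|^2\le17/18$.

(2) If it has exactly one satisfying assignment, then $|x|^2\le1-w(x)/18$, and $w_v(x)\le18w(x)$ for all $v\in V$.

*Proof.* Let $U_v=1-\sum_\sigma x_{v,\sigma}^2$. This is the probability that two independent labels drawn at $v$ differ. Let $\psi$ denote either $U$ or, in case (2), $w$. A bar denotes an average over the points.

Two distinct labels of a line agree at fewer than $h$ points. Hence, for each line $v$ and point $u\in v$,

$$\psi_u\le\psi_v\le\Big(1-\frac h{|\mathbb F|}\Big)^{-1}\frac1{|\mathbb F|}\sum_{u'\in v}\psi_{u'}.$$

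Apply this inequality in each of the $\nu$ coordinate directions in turn. As $(1-h/|\mathbb F|)^{\nu+1}\ge\frac12$, the result is

$$\psi_v\le2\bar\psi\quad\text{for every point and every line }v. \tag{4.1}$$

Suppose that $\bar U<\frac16$. By (4.1), every point and line has $U_v<\frac13$. It therefore has a *dominant* label, with probability at least $1-U_v>\frac23$. By consistency, the dominant label of a line takes the dominant value at each of its points. By a union bound, a random label of a clause takes the dominant value at all of its variables with positive probability. Thus

$$\bar U<\tfrac16\ \Longrightarrow\ \text{the dominant values form the extension of a satisfying assignment.} \tag{4.2}$$

Also, $1-|x|^2$ is the average of $U_v$ over $V$, so $1-|x|^2\ge\bar U/3$. Part (1) follows.

In case (2), we claim that $w(x)\le6\bar U$. A wrong label of a clause is wrong at one of its variables, so (4.1) gives $w_v\le6\bar w\le18w(x)$ for every node. If $\bar U\ge\frac16$, the claim is immediate. Otherwise, (4.2) shows that the dominant values are correct. Then $w_u\le U_u$ at each point, and $w(x)\le6\bar w\le6\bar U$. Consequently, $1-|x|^2\ge w(x)/18$. □

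### 4.2 *Amplification of the growth constant*

Fix an integer $K$, and consider arrays $X$ indexed by $K$-tuples of node–label pairs. A *fibre* of $X$ is a vector obtained by fixing all but one of the $K$ indices. Put $|X|^2=|V|^{-K}\|X\|^2$.

**Lemma 4.2.** For $j=1,\dots,K$, let $D_j$ be a diagonal matrix and $\lambda_j$ a linear functional with nonnegative coefficients, such that $|D_jx|\le\lambda_j(x)$ on $\mathcal C$. If every fibre of $X$ belongs to $\mathcal C$, then

$$|(D_1\otimes\cdots\otimes D_K)X|\le(\lambda_1\otimes\cdots\otimes\lambda_K)(X).$$

*Proof.* Let $X'$ be obtained by applying $\lambda_K$ to each fibre of $X$ in the last position. By hypothesis, the left-hand side is at most $|(D_1\otimes\cdots\otimes D_{K-1})X'|$. Each fibre of $X'$ is a nonnegative combination of fibres of $X$, and so belongs to $\mathcal C$. The result follows by induction on $K$. □

Let $\mathcal P$ be the set of arrays $X$ that are invariant under permutations of the $K$ positions, have all fibres in $\mathcal C$, and satisfy $m^{\otimes K}(X)=1$. For fixed $K$, this is a polytope defined by $X\ge0$ and polynomially many linear equations. For each $K$-tuple of nodes, an element of $\mathcal P$ gives a probability distribution on the corresponding tuples of labels. If the formula has exactly one satisfying assignment, then $X^*=(x^*)^{\otimes K}$ belongs to $\mathcal P$ and $|X^*|=1$.

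**Lemma 4.3.** For every $\kappa\in(0,1)$ there is a $K$, depending only on $\kappa$, such that the following results hold for all $X\in\mathcal P$.

(1) If the formula is unsatisfiable, then $|X|^2<\frac12$.

(2) If it has exactly one satisfying assignment, then $1-|X|^2\ge\kappa|X-X^*|^2$.

*Proof.* Put $\eta=(1-\kappa)/(1+\kappa)$. Choose $L$, and then $K\ge\max(L,13)$, so that

$$2(18/19)^L+100^L/K\le\eta. \tag{4.3}$$

For part (1), Lemmas 4.1(1) and 4.2 give $|X|^2\le(17/18)^K<\frac12$.

For part (2), let $R$ and $W$ be the coordinate projections onto the correct and wrong labels. For $x\in\mathcal C$ with $m(x)=1$, we have $|Rx|^2\le1-w(x)$. Also, $|Wx|^2$ is at most the average of $w_v^2$, which is bounded by both $w(x)$ and $18w(x)^2$. Lemma 4.1(2) and homogeneity therefore give, on all of $\mathcal C$,

$$|(R+\beta W)x|\le m(x),\qquad |Wx|\le5w(x),\qquad |Rx|\le m(x)-\tfrac12w(x), \tag{4.4}$$

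where $\beta^2=19/18$. Each right-hand side has nonnegative coefficients.

Choose a tuple of nodes uniformly from $V^K$, and draw its labels according to $X$. Let $Z\subseteq\{1,\dots,K\}$ be the set of positions with wrong labels, and put $\pi=\Pr(Z\ne\emptyset)$. For $T\subseteq\{1,\dots,K\}$, let $X_T$ be the part of $X$ whose labels are wrong precisely in the positions $T$. These parts are mutually orthogonal. The entries of $X$ lie in $[0,1]$, and this fact and Jensen's inequality give

$$(1-\pi)^2\le|X_\emptyset|^2\le1-\pi. \tag{4.5}$$

The remaining parts are bounded in two groups.

*Case 1: $|T|\ge L$.* Lemma 4.2 and the first inequality of (4.4) give $\sum_T\beta^{2|T|}|X_T|^2\le1$. By (4.5),

$$\sum_{|T|\ge L}|X_T|^2\le\beta^{-2L}\big(1-(1-\pi)^2\big)\le2(18/19)^L\pi.$$

*Case 2: $|T|=s$ with $1\le s<L$.* Apply Lemma 4.2 with the second inequality of (4.4) in the positions $T$ and the third inequality elsewhere. This gives

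$$|X_T|\le5^s\,\mathbb E\big[\mathbf 1_{\{T\subseteq Z\}}2^{\,s-|Z|}\big].$$

By the symmetry of $X$, the expectation is the same for all $T$ of size $s$. Averaging over these sets gives

$$|X_T|\le\frac{5^s}{\binom Ks}\,\mathbb E\Big[\binom{|Z|}{s}2^{\,s-|Z|}\Big]\le\frac{10^s\pi}{\binom Ks}.$$

Hence $\sum_{|T|=s}|X_T|^2\le100^s\pi^2/\binom Ks\le100^s\pi/K$.

The two cases, together with (4.3) and (4.5), show that $|X|^2\le1-(1-\eta)\pi$. The normalized inner product of $X$ and $X^*$ is $1-\pi$, so

$$|X-X^*|^2=|X|^2-2(1-\pi)+1\le(1+\eta)\pi.$$

As $(1-\eta)/(1+\eta)=\kappa$, the result follows. □

### 4.3 *Consequences*

*Proof of Theorem 1.3(2).* Given a formula, construct $\mathcal P$ with $K$ as in Lemma 4.3, and put $q(X)=-\frac12|X|^2$. This takes polynomial time. The Hessian is $-\rho I$ with $\rho=|V|^{-K}$, and $-\frac12\le q\le0$ on $\mathcal P$.

If the formula has exactly one satisfying assignment, Lemma 4.3(2) shows that $q^*=-\frac12$ and that (1.3) holds with $\gamma=\kappa\rho$. An algorithm of the kind described in the theorem then returns $X\in\mathcal P$ with $|X|^2\ge\frac12$. If the formula is unsatisfiable, no such $X$ exists.

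Run the algorithm with its polynomial time limit, and accept only if it returns such a point. This procedure never accepts an unsatisfiable formula. It accepts a uniquely satisfiable formula with probability at least $\frac12$. By the theorem of Valiant & Vazirani (1986), the existence of a polynomial-time procedure with these two properties implies $\mathrm{NP}=\mathrm{RP}$. □

**Corollary 4.4.** Fix $\kappa,\alpha\in(0,1)$. Consider the rational instances of (NP) in which $c$ is affine, the feasible set is bounded, $\nabla^2f=-I$, and $f$ satisfies (1.3) on the feasible set with $\gamma=\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial-time procedure that, for each such instance and each rational feasible $x$ with $\|x-x^*\|\le2^{-n}$, returns a feasible $x^+$ with $\|x^+-x^*\|\le\alpha\|x-x^*\|$.

*Proof.* For a uniquely satisfiable formula, take $f(x)=-\frac12\|x\|^2$, and scale $\mathcal P$ so that its diameter is at most $2^{-n}$. Scaling does not change $\gamma$. A feasible point is obtained by linear programming.

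In the original scale, $|X-X^*|\le\sqrt2$ on $\mathcal P$. A constant number of applications of the procedure therefore gives $|X-X^*|\le\frac14$, and hence $|X|^2>\frac12$. The preceding proof now applies. □

## 5. Conclusions

A threshold has been established for the complexity of nonconvex quadratic programming on polytopes. If a minimizer survives multiplication of the inactive slacks by a fixed factor greater than two, the problem is solved in polynomial time by a barrier method that combines regularized Newton steps with directions of negative curvature. For any fixed factor less than two, the problem is NP-hard under randomized reductions. In terms of quadratic growth, the transition occurs where the growth constant equals the magnitude of the most negative curvature.

The second-order sufficient conditions place the localized subproblem of stabilized SQP on the tractable side, up to an error that is small enough to preserve quadratic convergence. Neither an oracle for nonconvex QP nor an estimate of the active set is needed for fast local convergence, although the exact subproblem remains CLS-hard.

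The analysis does not settle the boundary case $t=2$. The result for Algorithm 2 is local, is stated in exact arithmetic, and assumes that both the primal and dual starting values are close to a solution.
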